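# A Convexity Dichotomy for Quickest Flows with Flow-Dependent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several models describe how the transit time of an arc depends on the flow on it. Quickest flows can be approximated arbitrarily well in some of them but not in others. We determine where the boundary lies. We consider all arc models that satisfy four elementary axioms, in networks that allow storage at nodes and may also contain arcs with constant transit times. Commodities may have several sources and sinks. A model is *k-convex* if the average of any two $k$-commodity flows through an arc can be realized with arbitrarily small delay. For every $k$-convex model with an efficient pricing routine for a single arc, the quickest $k$-commodity flow problem with bounded cost has an FPTAS. For every model that is not $k$-convex it has no PTAS, unless P = NP. In particular, no first-in-first-out model whose maximum throughput requires longer transit times than free flow admits a PTAS for two commodities, unless P = NP. We also prove that, up to arbitrarily small errors, earliest arrival flows exist in all acyclic single-sink networks if and only if the model treats a single commodity like the kinematic wave model with a concave fundamental diagram.

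**Key Words.** Network flows over time, Flow-dependent transit times, Approximation schemes, Dichotomy, Earliest arrival flows.

## 1. Introduction

In a flow over time, as defined by Ford and Fulkerson [9], flow needs time to traverse an arc. The quickest flow problem is to satisfy given supplies and demands as early as possible. In road traffic and other applications, the transit time depends on the other flow on the arc, and there is no agreement on how to model this. Hall, Langkau, and Skutella [14] single out the search for a model that is both realistic and efficiently solvable as a main challenge of the area. So far, candidates have been examined one at a time. We ask which models can be solved at all.

*Known results for constant transit times.* Maximum $s$–$t$-flows over time [9] and quickest single-commodity flows with several sources and sinks [15], [21] can be computed in strongly polynomial time. If there is only one sink, then some flow maximizes the amount that has arrived at every point in time [11], [2]. It is called an earliest arrival flow. The multicommodity problem is NP-hard [13], but Fleischer and Skutella [8] give a fully polynomial time approximation scheme (FPTAS) for it.

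*Flow-dependent transit times.* If the transit time is a function of the rate of inflow [16], the quickest multicommodity flow problem with bounded cost still has an FPTAS [14]. In this model, flow may overtake other flow. If the speed is a function of the load of the arc, Köhler and Skutella [17] show that there is no polynomial time approximation scheme (PTAS), unless P = NP. Baumann and Köhler [1] show that earliest arrival flows need not exist when transit times are flow-dependent.

Traffic science prefers first-in-first-out (FIFO) models, such as the link delay model of Friesz et al. [10] and the kinematic wave model of Lighthill, Whitham, and Richards [18], [20], [5]. Carey [6] observes that FIFO leads to non-convex constraints. This does not by itself imply that approximation is hard: inflow-dependent flows do not form a convex set either.

*Contribution of this paper.* In Section 2 we define an arc model by four axioms. In Section 3 we take the conclusion of the round robin lemma of [14] as a definition: a model is *$k$-convex* if averages of $k$-commodity flows through one arc can be realized with arbitrarily small delay. Our main result is that this property of a single arc decides the approximability of the network problem.

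- If the arcs are $k$-convex and a linear function can be optimized efficiently over the flows through a single arc, then the quickest $k$-commodity flow problem with bounded cost has an FPTAS (Theorem 1 in Section 4).
- If a model is not $k$-convex, then there is no PTAS, unless P = NP (Theorem 2 in Section 5). This holds without costs, in acyclic networks that consist of identical copies of the given arc and arcs with constant transit times. Only the axioms are assumed of the model.

In Section 6 we show that a FIFO model is never 2-convex if its maximum throughput requires longer transit times than free flow (Theorem 3). Within our framework, one therefore has to give up FIFO, flow-dependence, or approximation schemes as soon as there are two commodities. We also obtain the following classification. Its first row is the result of [14]. The negative entries assume P ≠ NP, and the positive entries for kinematic waves assume that the function $R$ of Section 2.3 can be evaluated exactly in polynomial time.

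| Model | $k=1$ | $k\ge2$ |
|---|---|---|
| Inflow-dependent, step function | FPTAS | FPTAS |
| The same without overtaking, non-constant step function | no PTAS | no PTAS |
| Linear link delay | no PTAS | no PTAS |
| Kinematic waves, non-constant transit time | FPTAS | no PTAS |
| Kinematic waves with overtaking | FPTAS | FPTAS |

In Section 7 we determine the models in which earliest arrival flows exist, up to arbitrarily small errors, in all acyclic single-sink networks. For one commodity and up to arbitrarily small delays, they are exactly the kinematic wave models (Theorem 4). The standard equation of traffic flow is thus forced by a requirement from network flow theory.

All results allow storage at nodes. The hardness result needs either several terminals per commodity or an unbounded number of source–sink pairs, and its gap depends on the model. We do not classify the case of a single source–sink pair, which is the one treated in [17].

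The analysis of the FPTAS adapts the averaging technique of [8] and [14]. Static flows with general convex arc constraints are studied in [7]. A relative of Theorem 2 is the result of Bodirsky et al. [3] that linear programming becomes NP-hard when a semi-algebraic relation that is not essentially convex is added. There, arbitrary linear equations may link the variables. Here, arcs interact only through flow conservation, the relation need not be semi-algebraic, and we need a gap.

## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes. Parallel arcs are allowed. We write $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$.

### 2.1. Arc Models

A unit of flow occupies an arc during a time interval $[\sigma,\theta]$, which may include waiting at either end. A *pattern* is a finite Borel measure $\mu$ with bounded support on the set of such intervals. We write $|\mu|$ for its total mass and $\mu\langle I\rangle$ for the mass of the intervals contained in $I$.

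We write $\nu\preceq\mu$ if $\nu$ arises from $\mu$ by deleting flow and enlarging intervals. Formally, there is a measure on the pairs $I\subseteq I'$ whose first marginal is at most $\mu$ and whose second marginal is $\nu$.

An *arc model* is a non-empty set $M$ of patterns with the following properties.

- **(A1)** $M$ is closed under shifts in time.
- **(A2)** If $\mu\in M$ and $\nu\preceq\mu$, then $\nu\in M$.
- **(A3)** $M$ is closed under *stretching*, that is, multiplying all times and masses by the same factor $\lambda\ge1$.
- **(A4)** There is a constant $u$ such that $\mu\langle I\rangle\le u|I|$ for all $\mu\in M$ and all intervals $I$.

Axiom (A2) says that less flow and more time never hurt. Stretching keeps all flow rates and grants longer transit times; compare [14, Lemma 4].

A non-empty set of patterns satisfying (A1), (A3), and (A4) *generates* the model obtained by closing it under $\preceq$. A pattern is *overtaking-free* if no interval of its support lies in the interior of another. A model is *FIFO* if it is generated by its overtaking-free patterns.

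### 2.2. Flows over Time

A *$k$-profile* consists of a cumulative inflow $A_i$ and a cumulative outflow $D_i$ for each commodity $i=1,\dots,k$. These are right-continuous distribution functions of measures with bounded support and equal finite total mass.

The profile is *admissible* for $M$ if there are patterns $\mu_i$ with $\sum_i\mu_i\in M$ such that $A_i$ and $D_i$ are the distribution functions of the left and right endpoints under $\mu_i$. It is *$\delta$-admissible* if it becomes admissible when all outflows are delayed by $\delta$. Moving endpoints to the corresponding quantiles of new distribution functions and applying (A2) gives the following.

OBSERVATION 1. *If $(A_i,D_i)_i$ is admissible, then so is every profile $(A_i',D_i')_i$ with the same total masses and with $A_i'\ge A_i$ and $D_i'\le D_i$ for all $i$.*

Commodity $i$ has supplies $b_i(v)$, which are positive at its sources, negative at its sinks, and sum to zero. A *flow over time* with horizon $T$ assigns to every arc $e$ a profile that is admissible for the model of $e$ and supported in $[0,T]$. For all $v$, $i$, and $\theta$ it must satisfy

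$$b_i(v)^+ +\sum_{e\in\delta^-(v)}D_{e,i}(\theta)-\sum_{e\in\delta^+(v)}A_{e,i}(\theta)\ \ge\ 0, \tag{1}$$

and at $\theta=T$ the left-hand side must equal $b_i(v)^-$. Its cost is $\sum_{e,i}c_{e,i}A_{e,i}(T)$, where $c_{e,i}\ge0$. The *quickest $k$-commodity flow problem with bounded cost* is to minimize the horizon subject to a budget $C$. We denote the infimum by $T^*$.

### 2.3. Examples

*Inflow-dependent transit times.* Let $\tau\colon[0,u]\to\mathbb R^+$ be non-decreasing and left-continuous. Consider the patterns whose left endpoints have a density $f\le u$ and whose intervals starting at $\sigma$ have length at least $\tau(f(\sigma))$. They generate the model of [14]. The overtaking-free ones among them generate the model *without overtaking*. An inflow-dependent arc with constant $\tau$ is called *ordinary*.

*Linear link delay.* Let $\tau_0,u>0$. Number the units by $y\in[0,Q]$, with non-decreasing entry times $\alpha(y)$ and exit times $\beta(y)$. Let $\ell(y)$ be the amount of units $y'\le y$ with $\beta(y')>\alpha(y)$. The model is generated by the patterns with

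$$\beta(y)\ \ge\ \alpha(y)+\tau_0+\ell(y)/u. \tag{2}$$

This inequality survives deletion and stretching. Equality gives the dynamics of [10]. By induction over time steps of length $\tau_0$, every unit leaves earliest under equality, so (2) only adds waiting. The same induction gives $y\le u\beta(y)$ whenever $\alpha\ge0$, which implies (A4).

*Kinematic waves.* Let $R$ be a convex Lipschitz function on $\mathbb R$ that vanishes on $(-\infty,0]$. The patterns with $\mu\langle I\rangle\le R(|I|)$ for all $I$ form the *kinematic wave model with overtaking*. Axiom (A3) holds because $R(\lambda t)\ge\lambda R(t)$. The overtaking-free patterns among them generate the *kinematic wave model*.

In both models a 1-profile is admissible if and only if

$$D(\theta)-A(\sigma-)\ \le\ R(\theta-\sigma)\qquad\text{for all }\sigma,\theta. \tag{3}$$

Indeed, every pattern has $\mu\langle[\sigma,\theta]\rangle\ge(D(\theta)-A(\sigma-))^+$, with equality if the units leave in their order of entry.

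To relate this to traffic, take a road with a concave fundamental diagram, and let $\tau(x)$ be its uncongested steady-state transit time at rate $x\in[0,u]$. Put $R(t):=\max_x x(t-\tau(x))$. By the Lax–Hopf formula, the outflow of the road is $\min_\sigma\{A(\sigma-)+R(\theta-\sigma)\}$; see [5, Section 2.1]. So (3) describes this road followed by waiting. The model with overtaking requires only that no group of vehicles gets through sooner than it could on its own.

## 3. Convex Models

We call a model *$k$-convex* if the average of any two admissible $k$-profiles is $\delta$-admissible for every $\delta>0$. Clearly, $(k+1)$-convexity implies $k$-convexity. We now express this property in finite dimension.

Fix a *grid* $0,\Delta,\dots,N\Delta$ with rational $\Delta>0$. A $k$-profile supported on the grid is identified with the vector $z\in\mathbb R^p$ of its jumps, where $p=2k(N+1)$. Let $Z_\delta$ be the set of $\delta$-admissible vectors, and let $Z:=\bigcap_{\delta>0}Z_\delta$. The sets $Z_\delta$ increase with $\delta$ and are bounded by (A4).

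LEMMA 1.

(i) *If $z_j\in Z_{\delta_j}$, $\delta_j\to0$, and $z_j\to z$, then $z\in Z$. In particular, $Z$ is compact.*

(ii) *The rational points of $Z$ are dense in $Z$.*

(iii) *The model is $k$-convex if and only if $Z$ is convex for every grid.*

PROOF. (i) For $\delta_j<\Delta$, the vector $z_j$ is realized by masses $\xi_j(i,a,b)$ of commodity $i$ on the intervals $[a\Delta,b\Delta+\delta_j]$ with $0\le a\le b\le N$. Pass to a subsequence with $\xi_j\to\xi$. For $\lambda>1$ we eventually have $\xi_j\ge\xi/\lambda$. By (A2) and (A3), the masses $\xi$ on the intervals $[\lambda a\Delta,\lambda(b\Delta+\delta_j)]$ then form a pattern of $M$. Given $\delta>0$, these intervals lie in $[a\Delta,b\Delta+\delta]$ if $\lambda$ is close to 1 and $j$ is large. Hence $z\in Z_\delta$.

(ii) By the proof of (i), every $z\in Z$ is realized by one array $\xi$ for all $\delta>0$. Decrease its entries slightly to rational numbers.

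(iii) If the model is $k$-convex, then the midpoint of two points of $Z_\delta$ lies in $Z_{2\delta}$. So the closed set $Z$ contains the midpoint of any two of its points and is convex.

Conversely, take two admissible profiles, without loss of generality at non-negative times. Rounding entry times down and exit times up to a grid gives two points of $Z_0$. Their midpoint is $\Delta$-admissible. Shift it by $\Delta$ and apply Observation 1. This shows that the average of the original profiles is $3\Delta$-admissible, and $\Delta$ can be taken arbitrarily small. □

## 4. An FPTAS for Convex Models

### 4.1. Preliminary Definitions

An algorithm needs access to the models. We assume that the description of an arc includes a constant $u_e$ as in (A4), as well as a positive amount of flow and a time in which this amount can traverse the arc.

The *pricing problem* of an arc is the following. Given a grid and $w\in\mathbb Q^p$, find $z\in Z_\Delta$ with $w^{\top}z\ge w^{\top}z'$ for all $z'\in Z_0$. Note that the answer may be one step late. Pricing is *efficient* if

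- it takes time polynomial in $k$, $N$, and the encoding lengths of the arc, $\Delta$, and $w$, and
- the encoding length of $z$ has such a bound that does not involve $w$.

Let $\varepsilon\le1/2$ be such that $1/\varepsilon$ is integral. For a rational $T>0$ put

$$L:=3n/\varepsilon,\qquad \Delta:=\varepsilon T/L,\qquad N:=T/\Delta+L+3n.$$

Then $(N+2)\Delta\le(1+2\varepsilon)T$. We look for vectors $z_e\in\mathbb R^p$ which, after their outflows are delayed by $2\Delta$, satisfy flow conservation for the supplies $b_i/(1+\varepsilon)$ and the horizon $(N+2)\Delta$. Their cost must be at most $C/(1+\varepsilon)$. These conditions form a linear system of polynomial size, which we write as

$$\sum_{e\in E}B_ez_e\ \ge\ h. \tag{4}$$

### 4.2. The Algorithm and Its Running Time

The algorithm performs a binary search on $T$. For each value it does the following.

1. Find a solution of (4) with $z_e\in\operatorname{conv}Z_{e,\Delta}$, or establish that there is none with $z_e\in\operatorname{conv}Z_{e,0}$. In the second case, reject $T$.
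2. Delay all outflows by $2\Delta$ and stretch the result by $1+\varepsilon$.

LEMMA 2. *If pricing is efficient, then step 1 takes polynomial time.*

PROOF. Apply the ellipsoid method [12] to the following system in the variables $\pi$ and $\zeta$:

$$\pi\ge0,\qquad \pi^{\top}h-\sum_e\zeta_e\ge1,\qquad \zeta_e\ge\pi^{\top}B_ez\quad(e\in E,\ z\in Z_{e,\Delta}).$$

At a point that satisfies the first two conditions, price every arc with $w=B_e^{\top}\pi$. If an answer violates its inequality, use it as a cut. If none does, then $\zeta_e\ge\pi^{\top}B_ez$ for all $z\in Z_{e,0}$, and (4) has no solution with $z_e\in\operatorname{conv}Z_{e,0}$.

All cuts have polynomially bounded encoding length. So, if the latter case never occurs, the method stops with polynomially many cuts that make the system infeasible. By Farkas' lemma, (4) then has a solution in which each $z_e$ is a convex combination of the answers obtained for $e$. We find it by linear programming. □

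Suppose that the arcs are $k$-convex. By Lemma 1(iii), applied to the grid with $N+1$ steps, every point of $\operatorname{conv}Z_{e,\Delta}$ is $2\Delta$-admissible. Step 2 therefore returns a flow over time for the original supplies. It has cost at most $C$ and horizon at most $(1+\varepsilon)(1+2\varepsilon)T\le(1+4\varepsilon)T$.

It remains to give initial bounds for the search. By (A4), $T^*$ is at least the largest supply divided by $\sum_eu_e$.

For an upper bound, let $Q$ be the total supply. Using (A3), compute a time $t$ in which every arc can carry $kQ$ units. A feasible instance has a static solution within the budget in which each commodity is acyclic. For each commodity, number the nodes topologically from 0, and send its flow out of node $j$ during $[2jt,(2j+1)t]$. On every arc this is an average of $k$ admissible grid profiles, so it is $t$-admissible. Hence there is a flow with horizon $2nt$. Both bounds have polynomial encoding length.

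### 4.3. Analysis of the Algorithm

We show that a feasible horizon is never rejected.

LEMMA 3. *If there is a flow over time with horizon $T$ and cost at most $C$, then (4) has a solution with $z_e\in\operatorname{conv}Z_{e,0}$.*

PROOF. Choose patterns that realize the flow. Let $\xi_{e,i}(a,b)$ be the amount of commodity $i$ that enters $e$ during $[a\Delta,(a+1)\Delta)$ and leaves during $[b\Delta,(b+1)\Delta)$. By (A2), these masses on the intervals $[a\Delta,(b+1)\Delta]$ form a pattern $\xi_e$ of the model of $e$.

For $e=(v,w)$, regard $\xi_{e,i}(a,b)$ as static flow from $(v,a)$ to $(w,b)$ in a time-expanded graph. Taking left limits in (1) shows that flow on holdover arcs completes it to a static flow satisfying all supplies and demands. Decompose this flow into paths and discard the cycles. Wherever a path returns to a node of $G$, replace the detour by holdover arcs. This increases neither $\xi$ nor the cost.

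Number the arcs of $G$ on each path by $j=0,1,\dots$, so that $j\le n-2$. For each $r\in\{0,\dots,L-1\}$, send a fraction $1/(L+3n)$ of the flow of the path, and shift its interval on arc $j$ by $3j+r$ steps. In total we send the fraction $L/(L+3n)=1/(1+\varepsilon)$.

Suppose that the path uses the indices $(a,b)$ on arc $j$ and $(a',b')$ on arc $j+1$, so that $a'\ge b$. After the delay of two steps, the flow leaves arc $j$ at step $b+3(j+1)+r$. It enters the next arc at step $a'+3(j+1)+r$. Hence (4) holds.

Now fix an arc $e$ and group its flow by the shift $s=3j+r\in\{0,\dots,L+3n-1\}$. A path uses $e$ at most once, so it contributes at most once to each group. Group $s$ is therefore $1/(L+3n)$ times a shifted subpattern of $\xi_e$. By (A1) and (A2), $z_e$ is an average of $L+3n$ points of $Z_{e,0}$. □

The binary search thus yields a horizon of $(1+O(\varepsilon))T^*$, and we have proved the main result of this section.

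THEOREM 1. *For networks of $k$-convex arcs with efficient pricing, there is an FPTAS for the quickest $k$-commodity flow problem with bounded cost. The arcs may have different models, and the running time is also polynomial in $k$.*

## 5. Complexity

An *$M$-network* is a network in which every arc is ordinary or has the model $M$.

THEOREM 2. *Let $M$ be an arc model that is not $k$-convex. There is an $\varepsilon>0$ such that it is NP-hard to approximate the quickest $k$-commodity flow problem in acyclic $M$-networks within a factor of $1+\varepsilon$, even without costs. The same holds if every commodity has one source and one sink and the number of commodities is part of the input.*

Petrank [19] proves that the following problem is NP-hard for suitable constants $\beta$ and $\gamma>0$.

GAP 3-MATCHING

*Given:* A set $U$ of $3q$ elements and $m$ three-element subsets of $U$, called triples, such that every element $\omega$ lies in $\deg\omega\in\{1,\dots,\beta\}$ triples.

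*Question:* Are there $q$ disjoint triples, or does every family of disjoint triples have at most $(1-\gamma)q$ members? One of the two is promised.

Note that $q\le m\le\beta q$. By Lemma 1 we can fix a grid on which $Z$ is not convex. Put $T:=N\Delta$.

We know nothing else about the shape of $Z$. Supplies and demands can, however, confine the profile of each arc to a box and prescribe the average over all arcs. We show that this suffices to turn most arcs into binary switches. Let $\operatorname{box}(x,y)$ be the smallest axis-parallel box containing $x$ and $y$.

LEMMA 4. *Every compact non-convex set $Z\subset\mathbb R^p$ contains points $x\ne y$ with the following property. A probability measure on $Z\cap\operatorname{box}(x,y)$ whose mean lies on the segment $[x,y]$ is concentrated on $\{x,y\}$.*

PROOF. Among the faces of the compact set $\operatorname{conv}Z$, including the set itself, choose a face $F\not\subseteq Z$ of minimum dimension $d$. All extreme points belong to $Z$, so $d\ge1$. The relative boundary of $F$ is covered by faces of smaller dimension and hence lies in $Z$.

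Pick $z\in F\setminus Z$ and $d$ coordinates that parametrize the affine hull of $F$. Fixing $d-1$ of them at their values in $z$ defines a line in this affine hull. Let $x$ and $y$ be the points of $Z$ on the line that are nearest to $z$ on either side. They exist and belong to $F$, since $Z$ is closed and contains the relative boundary of $F$. Every point of $F\cap\operatorname{box}(x,y)$ lies on the line. Therefore $Z\cap F\cap\operatorname{box}(x,y)=\{x,y\}$.

It remains to see that a probability measure on $Z$ with mean in $F$ is concentrated on $F$. Otherwise, some closed ball disjoint from the closed set $F$ has positive measure. The mean is then a convex combination of points of $\operatorname{conv}Z$ that gives positive weight to the conditional mean in this ball. This is impossible, because $F$ is a face. □

Fix such points and a coordinate $\kappa^*$ in which they differ. Let $0<\rho<\min\{1/6,\gamma/(2\beta)\}$.

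LEMMA 5. *There are $\eta>0$ and rational points $x',y'\in Z$ that differ in coordinate $\kappa^*$ such that the following holds for all $m$. Suppose that $z_1,\dots,z_m\in\operatorname{box}(x',y')$ have distance at most $\eta$ from $Z$ and that their mean lies on $[x',y']$. Then*

$$\chi(z_j):=\frac{z_{j,\kappa^*}-x'_{\kappa^*}}{y'_{\kappa^*}-x'_{\kappa^*}}$$

*lies in $[\rho,1-\rho]$ for at most $\rho m$ indices $j$.*

PROOF. Otherwise, by Lemma 1(ii), there are counterexamples with $\eta\to0$, $x'\to x$, and $y'\to y$. A subsequence of their empirical distributions converges weakly. The limit is supported on $Z\cap\operatorname{box}(x,y)$ and has its mean on $[x,y]$. It gives mass at least $\rho$ to the closed set on which $(z_{\kappa^*}-x_{\kappa^*})/(y_{\kappa^*}-x_{\kappa^*})\in[\rho/2,1-\rho/2]$. This contradicts Lemma 4. □

By Lemma 1(i) there is a rational $\delta>0$ such that all points of $Z_{4\delta}$ have distance at most $\eta$ from $Z$. All objects chosen so far depend only on $M$ and $k$.

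*The network.* For every coordinate $\kappa$ and element $\omega$ define

$$l_\kappa:=\min\{x'_\kappa,y'_\kappa\},\qquad g_\kappa:=\frac{|x'_\kappa-y'_\kappa|}{3},\qquad d_{\omega,\kappa}:=\begin{cases}(\deg\omega-1)\,g_\kappa&\text{if }y'_\kappa\ge x'_\kappa,\\ g_\kappa&\text{otherwise.}\end{cases}$$

Every triple $S$ gets an arc $e_S=(v_S,w_S)$ with model $M$. If $\kappa$ is the inflow of commodity $i$ at time $j\Delta$, we add the following terminals of commodity $i$.

- For every triple $S$, there is one source with supply $l_\kappa$, and there are three sources $(S,\omega,\kappa)$, $\omega\in S$, with supply $g_\kappa$. Each has an ordinary arc of transit time $j\Delta$ to $v_S$.
- For every element $\omega$, there is a sink $(\omega,\kappa)$ with demand $d_{\omega,\kappa}$. Each source $(S,\omega,\kappa)$ has an ordinary arc of transit time 0 to it.

If $\kappa$ is the outflow of commodity $i$ at time $j\Delta$, we add the mirror image. That is, sources and sinks are exchanged, arcs are reversed, and the four sinks of $S$ are reached from $w_S$ with transit time $T-j\Delta$. The capacities are so large that $l_\kappa$ or $g_\kappa$ units can enter an ordinary arc within time $\delta$.

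Let $z_{S,\kappa}$ be the total amount that $e_S$ exchanges with the terminals of coordinate $\kappa$. If $g_\kappa=0$, this amount is $x'_\kappa$. Otherwise write the amount exchanged with $(S,\omega,\kappa)$ as $g_\kappa\chi_{S,\omega,\kappa}$ if $y'_\kappa>x'_\kappa$, and as $g_\kappa(1-\chi_{S,\omega,\kappa})$ if $y'_\kappa<x'_\kappa$. The supplies and demands then say exactly that $\chi_{S,\omega,\kappa}\in[0,1]$ and

$$z_{S,\kappa}=x'_\kappa+\frac{y'_\kappa-x'_\kappa}{3}\sum_{\omega\in S}\chi_{S,\omega,\kappa},\qquad \sum_{S\ni\omega}\chi_{S,\omega,\kappa}=1. \tag{5}$$

In particular,

$$z_S\in\operatorname{box}(x',y')\qquad\text{and}\qquad\sum_Sz_S=(m-q)x'+qy'. \tag{6}$$

In both $x'$ and $y'$, each commodity has equal total inflow and outflow. So the supplies and demands of each commodity balance.

LEMMA 6. *If there are $q$ disjoint triples, then there is a flow over time with horizon $T+3\delta$.*

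PROOF. Set $\chi_{S,\omega,\kappa}:=1$ for these triples and $\chi_{S,\omega,\kappa}:=0$ for the others. Then (5) holds with $z_S\in\{x',y'\}\subseteq Z_\delta$. All sources send during $[0,\delta]$. Arc $e_S$ carries the profile $z_S$, shifted by $\delta$ and with its outflow delayed by a further $\delta$. The arcs leaving $w_S$ with transit time $T-j\Delta$ are entered during $[j\Delta+2\delta,j\Delta+3\delta]$. □

LEMMA 7. *If there is a flow over time with horizon $T+4\delta$, then there are more than $(1-\gamma)q$ disjoint triples.*

PROOF. Flow of an inflow coordinate with time $j\Delta$ cannot enter $e_S$ before $j\Delta$. Flow of an outflow coordinate with time $j\Delta$ must leave $e_S$ by $j\Delta+4\delta$. Observation 1 gives $z_S\in Z_{4\delta}$. By (6) and the choice of $\delta$, Lemma 5 applies to the vectors $z_S$.

The numbers $\chi(z_S)\in[0,1]$ sum to $q$. Those below $\rho$ contribute at most $\rho m$, and so do those in $[\rho,1-\rho]$. Hence at least $q-2\rho m>(1-\gamma)q$ triples have $\chi(z_S)>1-\rho>5/6$. For such a triple, $\chi_{S,\omega,\kappa^*}>1/2$ for all three of its elements. By (5), these triples are pairwise disjoint. □

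PROOF OF THEOREM 2. Lemmas 6 and 7 prove the first statement for any $\varepsilon<\delta/(T+3\delta)$.

For the second statement we use pairs $\kappa=(a,b)$ with $0\le a\le b\le N$ as coordinates. Let $P_\delta$ be the set of arrays whose entries, placed on the intervals $[a\Delta,b\Delta+\delta]$, form a pattern of $M$. Put $P:=\bigcap_{\delta>0}P_\delta$. The proof of Lemma 1 shows that (i) and (ii) hold for $P$. It also shows that $Z$ is a linear image of $\{(\xi_1,\dots,\xi_k)\ge0:\sum_i\xi_i\in P\}$. So $P$ is not convex, and we may apply Lemmas 4 and 5 to $P$.

For each $S$ and $\kappa=(a,b)$, create one commodity with demand $l_\kappa$ and three commodities $(S,\omega,\kappa)$ with demand $g_\kappa$. Each has its own source, joined to $v_S$ with transit time $a\Delta$, and its own sink, reached from $w_S$ with transit time $T-b\Delta$. Replace the terminal $(\omega,\kappa)$ by an ordinary *bypass* arc with transit time 0 and capacity $d_{\omega,\kappa}/T$. Connect the sources and sinks of the commodities $(S,\omega,\kappa)$ to its ends by arcs with transit time 0 and large capacity. Lemma 6 holds as before.

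In a flow with horizon $T+4\delta$, the amounts that pass through $e_S$ form an array in $P_{4\delta}$. Each bypass carries at most $(1+4\delta/T)d_{\omega,\kappa}$ units. Reassign amounts between the bypass and the arcs $e_S$ until it carries exactly $d_{\omega,\kappa}$. This either decreases entries of the arrays, which preserves membership in $P_{4\delta}$, or increases them by $O(\delta)$. The new arrays satisfy (5) and (6). If the constant $\delta$ is small enough, they have distance at most $\eta$ from $P$. The count in Lemma 7 now applies unchanged. □

## 6. Classification of Known Models

### 6.1. Convex Models

Inflow-dependent arcs with step functions, and in particular ordinary arcs, are $k$-convex for all $k$. In the terminology of [14], the average of two inflow-preserving flows is weakly inflow-preserving. Lemma 1 of [14] turns such a flow into an inflow-preserving one and delays each unit by at most $\delta$.

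To price such an arc, let $\bar u(t)$ be the largest rate with transit time at most $t$, or 0 if there is none. A unit that enters during $(a\Delta,(a+1)\Delta)$ is counted for some commodity $i$ and some interval $[a'\Delta,b\Delta]$ with $a'\le a<b$. Its weight is the sum of the two corresponding entries of $w$. At the moment it enters, the rate is at most $\bar u((b-a)\Delta)$.

For each $a$, choose $(i,a',b)$ to maximize the product of this weight and $\bar u((b-a)\Delta)$. If the product is positive, send at that rate throughout the slot. This flow leaves by time $(b+1)\Delta$, and its value is at least that of every point of $Z_0$. So pricing is efficient, and Theorem 1 recovers the FPTAS of [14] for step functions. Since ordinary arcs are covered, Theorems 1 and 2 combine as follows.

COROLLARY 1. *Assume P ≠ NP, and let $M$ be an arc model with efficient pricing. For the quickest $k$-commodity flow problem in $M$-networks, the following are equivalent: there is an FPTAS; there is a PTAS; $M$ is $k$-convex.*

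The kinematic wave model with overtaking is a convex set of patterns. Its pricing problem is a linear program with variables $\xi(i,a,b)$ and one constraint for each grid interval. An optimal vertex is an answer of the required size. For $k=1$, overtaking makes no difference by (3).

COROLLARY 2. *Suppose that the functions $R$ take rational values at rational points and can be evaluated in polynomial time. Then the quickest flow problem with bounded cost has an FPTAS for kinematic waves with one commodity, and for kinematic waves with overtaking and any number of commodities.*

This includes rational piecewise linear fundamental diagrams. It also includes the parabolic diagram, for which $R(t)=(t-1)^2/(4t)$ for $t\ge1$ in suitable units.

### 6.2. FIFO Models with Two Commodities

Let $\tau_0$ be the infimum of the times in which a positive amount of flow can traverse the arc. For $t\in(0,\infty]$, the long-run throughput with transit times at most $t$ is

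$$\varphi(t):=\limsup_{L\to\infty}\frac1L\sup\bigl\{|\mu| : \mu\in M,\ \text{all intervals of $\mu$ lie in $[0,L]$ and have length}\le t\bigr\}.$$

We call $M$ *flow-dependent* if $\varphi(t)<\varphi(\infty)$ for some $t>\tau_0$.

For example, let $\tau$ be non-constant on $(0,u]$. The inflow-dependent model without overtaking has $\varphi(t)\le\bar u(t)$. The kinematic wave model has $\varphi(t)\le R(t+s)/s$ for all $s>0$. In both cases the bound can be made smaller than $\varphi(\infty)=u$ with $t$ slightly above $\tau_0$, so both models are flow-dependent.

THEOREM 3. *No flow-dependent FIFO model $M$ is 2-convex. Consequently, the quickest two-commodity flow problem in $M$-networks has no PTAS, unless P = NP.*

PROOF. Let $M$ be FIFO and 2-convex, and let $t>\tau_0$ be finite. Choose $\Delta$ and a multiple $t_1$ of $\Delta$ with $\tau_0<t_1\le t-2\Delta$. Some amount $r>0$ can traverse the arc in time $t_1$. Let $L$ be a multiple of $\Delta$, and let $\mu\in M$ have all its intervals in $[0,L]$.

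We form a convex combination of admissible grid profiles. With weight $1-\varepsilon$ we take $|\mu|$ units of commodity 1 on $[0,L]$. With positive weights that sum to $\varepsilon$ we take $r$ units of commodity 2 on $[j\Delta,j\Delta+t_1]$, for $j=0,\dots,L/\Delta+2$. By Lemma 1, this combination is realized with delay $\Delta$ by patterns $\nu_1$ and $\nu_2$.

More of commodity 2 leaves by time $j\Delta+t_1+\Delta$ than enters before $j\Delta$. So $\nu_2$ has positive mass inside each interval $[j\Delta,j\Delta+t_1+\Delta]$. Since $M$ is FIFO, we may shrink intervals so that $\nu_1+\nu_2$ becomes an overtaking-free pattern of $M$.

Let $[\sigma,\theta]$ be in the support of $\nu_1$, and choose $j$ with $\sigma<j\Delta\le\sigma+\Delta$. Commodity 2 does not overtake this interval, so $\theta\le j\Delta+t_1+\Delta\le\sigma+t$. Thus $\nu_1$ carries $(1-\varepsilon)|\mu|$ units within $[0,L+\Delta]$, all with transit time at most $t$. It follows that $\varphi(t)\ge(1-\varepsilon)\varphi(\infty)$ for every $\varepsilon>0$. Hence $M$ is not flow-dependent. □

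### 6.3. FIFO Models with One Commodity

COROLLARY 3. *Let $M$ be a linear link delay model, or an inflow-dependent model without overtaking whose step function is not constant on $(0,u]$. Then the quickest single-commodity flow problem with several sources and sinks has no PTAS in $M$-networks, unless P = NP.*

PROOF. We show that $M$ is not 1-convex.

For link delay, put $h:=\tau_0/3$ and $Q:=uh$. Let $Q$ units enter at time 0, so that unit $y$ leaves at time $\tau_0+y/u$. Average this profile with its shift by $h$. In the average, $Q/2$ units are available before time $h$, and $3Q/4$ units have left by time $\tau_0+3h/2$.

Consider a realization with delay $\delta<h/4$. A unit $y>Q/2$ that leaves by time $\tau_0+3h/2+\delta$ enters during $[h,\tau_0)$, when no unit has left yet. By (2) it leaves no earlier than $h+\tau_0+y/u$. Hence $y\le Q/2+u\delta<3Q/4$, a contradiction.

For the second model, let the first two steps end at the rates $x_1<x_2$ and have transit times $\tau_1<\tau_2$. Average the two profiles that send at rate $x_j$ during $[0,L]$ with transit time $\tau_j$. Apart from an amount that stays bounded as $L\to\infty$, the $y$th unit to leave does so

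$$\bar\tau:=\frac{x_1\tau_1+x_2\tau_2}{x_1+x_2}<\tau_2$$

time units after the $y$th unit enters. In an overtaking-free realization with delay $\delta<\tau_2-\bar\tau$, these units have transit time less than $\tau_2$. They therefore enter at rate at most $x_1$. This gives $(x_1+x_2)L/2\le x_1L+O(1)$, which fails for large $L$. □

## 7. Earliest Arrival Flows

In this section there is one commodity and one sink, which has no outgoing arcs. Let $\operatorname{arr}_f(\theta)$ be the amount that a flow $f$ has delivered by time $\theta$. A model $M$ has the *earliest arrival property* if, for every feasible instance on an acyclic $M$-network and every $\delta>0$, some flow $f$ satisfies

$$\operatorname{arr}_f(\theta+\delta)\ \ge\ \operatorname{arr}_{f'}(\theta)-\delta\qquad\text{for all flows $f'$ and all }\theta. \tag{7}$$

THEOREM 4. *An arc model $M$ has the earliest arrival property if and only if there is a kinematic wave model whose admissible 1-profiles are exactly those that are $\delta$-admissible for $M$ for every $\delta>0$.*

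Sufficiency rests on replacing a kinematic wave arc by parallel arcs, in the spirit of the bow graphs of [16] and [14]. The parallel arcs have the transit times of the waves, that is, the slopes of $x\tau(x)$. Splitting a wave into levels that travel independently is a known device for conservation laws [4]. For triangular and trapezoidal diagrams, the connection to constant transit times is shown in [22].

LEMMA 8. *Let $R(t)=\sum_{j=1}^\ell u_j(t-\tau_j)^+$ with $u_j>0$ and $\tau_j\ge0$. A 1-profile satisfies (3) if and only if it is a sum of admissible profiles of $\ell$ ordinary arcs with capacities $u_j$ and transit times $\tau_j$.*

PROOF. Each ordinary arc satisfies (3) with its own summand of $R$. This proves one direction.

For the other, fix $\Delta>0$ and build a time-expanded graph with holdover arcs on a sufficiently long grid. Node $(v,a)$ has supply $A(a\Delta)-A((a-1)\Delta)$, and node $(w,b)$ has demand $D(b\Delta)-D((b-1)\Delta)$. An arc of capacity $u_j\Delta$ leads from $(v,a)$ to $(w,a+\lfloor\tau_j/\Delta\rfloor)$.

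A node set that no holdover arc enters has the form $\{(v,a):a\le a_0\}\cup\{(w,b):b\le b_0\}$. Its net demand is

$$D(b_0\Delta)-A(a_0\Delta)\ \le\ R((b_0-a_0)\Delta)\ \le\ \sum_ju_j\Delta\,\bigl(b_0-a_0-\lfloor\tau_j/\Delta\rfloor\bigr)^+ .$$

The right-hand side is the capacity entering the set. So a feasible static flow exists.

Spread the flow on each arc from $(v,a)$ to a copy of $w$ evenly over $[a\Delta,(a+1)\Delta)$. This gives $u_j$-Lipschitz cumulative inflows $F_j$ with the correct total mass. They satisfy $\sum_jF_j\le A$ and $\sum_jF_j(\theta-\tau_j)\ge D(\theta-3\Delta)$. As $\Delta\to0$, a subsequence converges uniformly. The limits are continuous and therefore satisfy these inequalities with $\Delta=0$. Observation 1, applied to the bundle of parallel arcs, completes the proof. □

As a by-product, the algorithms of [15] and [21] solve the single-commodity problem without costs exactly, in strongly polynomial time, for kinematic waves with piecewise linear $R$.

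We turn to necessity. For an arbitrary model $M$, put $R_M(t):=0$ for $t<0$ and

$$R_M(t):=\lim_{\delta\downarrow0}\ \sup_{\mu\in M}\mu\langle[0,t+\delta]\rangle\qquad\text{for }t\ge0 .$$

This function is non-decreasing and right-continuous, and $R_M(t)\le ut^+$. A profile that is $\delta$-admissible for all $\delta>0$ satisfies (3) with $R=R_M$.

LEMMA 9. *If $M$ has the earliest arrival property, then every 1-profile that satisfies (3) with $R=R_M$ is $\delta$-admissible for all $\delta>0$.*

PROOF. Rounding entry times down and exit times up preserves (3). As in Lemma 1(iii), it therefore suffices to treat a grid profile $(A,D)$. Let $Q>0$ be its total mass, let $0<\delta<Q/3$, and put $\delta':=(4N+3)\delta$.

We use a test network with sources $s_0,\dots,s_N$ and one arc of model $M$, which leads from a node $v$ to the sink. Source $s_j$ has supply $b_j$, an ordinary arc of transit time $j\Delta$ to $v$, and an ordinary bypass of transit time $L_j$ to the sink. The capacities let each supply enter an arc within time $\delta$. Any partial flow can be completed over the bypasses.

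*Step 1: one deadline and all release times.* Fix a grid point $t$. Set $b_j:=R(t)+1$ and $L_j:=t+4(j+1)\delta$. For $a\in\{0,\dots,N\}$, consider the flow that empties $s_0,\dots,s_{a-1}$ over their bypasses and sends $(R(t-a\Delta)-\delta)^+$ units from $s_a$ through $v$. By time $t+(4a+2)\delta$ it can deliver at least $\sum_{j<a}b_j+R(t-a\Delta)-\delta$ units.

Let $f$ satisfy (7), and let $\mu_t$ be its pattern on the arc of model $M$. By time $t+(4a+3)\delta<L_a$, the flow $f$ has delivered at least $\sum_{j<a}b_j+R(t-a\Delta)-2\delta$ units. Units delivered over bypasses by then come from $s_0,\dots,s_{a-1}$, and so do units that leave $v$ before $a\Delta$. Hence

$$\mu_t\langle[a\Delta,t+\delta']\rangle\ \ge\ R(t-a\Delta)-2\delta\qquad\text{for all }a. \tag{8}$$

*Step 2: all deadlines.* Match the units released according to $A$ to units of $\mu_t$ that enter no earlier and leave by time $t+\delta'$. The neighborhoods in this transportation problem are nested, so its value is

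$$\min\Bigl\{Q,\ \min_a\bigl(A(a\Delta-)+\mu_t\langle[a\Delta,t+\delta']\rangle\bigr)\Bigr\}.$$

By (8) and (3), this is at least $D(t)-2\delta$.

Now use the test network with $b_j$ equal to the jump of $A$ at $j\Delta$ and with $L_j>N\Delta+\delta'+2\delta$. For each grid point $t$, the matching yields a flow that delivers $D(t)-2\delta$ units by time $t+\delta'+\delta$. A flow satisfying (7) thus delivers $D(t)-3\delta$ units by time $t+\delta'+2\delta$, for all grid points $t$ simultaneously. These units pass through the arc of model $M$, whose inflow is at most $A$.

Keep only the first $Q-3\delta$ units to leave this arc. By Observation 1, the grid profile $(\min\{A,Q-3\delta\},(D-3\delta)^+)$ lies in $Z_{\delta'+2\delta}$. Let $\delta\to0$ and apply Lemma 1(i). □

LEMMA 10. *If $M$ has the earliest arrival property, then $R=R_M$ is convex.*

PROOF. Since $R$ is monotone, it suffices to prove midpoint convexity. Suppose that $R(t-h)+R(t+h)<2R(t)$ for some $h>0$. Then $t>0$.

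Let $M'$ be the model formed by $M$ and a parallel ordinary arc with transit time $t$ and capacity $u'$. It inherits the earliest arrival property, and its function is $R'(s):=R_{M'}(s)=R(s)+u'(s-t)^+$. Choose $u'>0$ so that $R'(t-h)+R'(t+h)=2R'(t)$.

Let $A$ jump to $R'(t)-R'(t-h)$ at time 0 and to $R'(t+h)$ at time $h$. Let $D$ jump to $R'(t)$ at time $t$ and to $R'(t+h)$ at time $t+h$. Then (3) holds for $R'$ with equality at the four pairs $(\sigma,\theta)\in\{0,h\}\times\{t,t+h\}$. By monotonicity it holds at all other pairs.

By Lemma 9, the profile is $\delta$-admissible for $M'$. Let $(A_1,D_1)$ be the part of a realization that uses $M$. Applying (3) to each of the two parallel arcs, we obtain

$$R(\theta-\sigma)-u'\delta\ \le\ D_1(\theta+\delta)-A_1(\sigma-)\ \le\ R(\theta-\sigma+\delta)$$

at all four pairs. The middle terms for $(0,t)$ and $(h,t+h)$ have the same sum as those for $(0,t+h)$ and $(h,t)$. Hence

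$$2R(t)-2u'\delta\ \le\ R(t+h+\delta)+R(t-h+\delta).$$

Letting $\delta\to0$ gives a contradiction. □

PROOF OF THEOREM 4. Necessity follows from Lemmas 9 and 10. Note that the convex function $R_M$ is Lipschitz, since $0\le R_M(t)\le ut^+$.

For sufficiency, let $R$ be the function of the kinematic wave model. Consider an acyclic instance with total supply $Q$, and let $\delta>0$. Interpolate $R$ linearly between the multiples of $\delta$, shift the result to the right by $\delta$, and continue it linearly once it exceeds $Q$. This gives a convex piecewise linear function $\tilde R\le R$ with $\tilde R(t+\delta)\ge\min\{R(t),Q\}$.

Replace every arc of model $M$ by the ordinary arcs that Lemma 8 provides for $\tilde R$. A profile of mass at most $Q$ that is admissible for either version of the arc is $\delta$-admissible for the other. Number the nodes topologically, and shift the profiles on the arcs leaving node $j$ by $j\delta$. This makes room for the delays. So flows can be transferred between the two networks in both directions, with arrivals delayed by at most $n\delta$.

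A single-sink network of ordinary arcs has a flow that maximizes $\operatorname{arr}(\theta)$ for all $\theta$ simultaneously [2]. Its transfer satisfies (7) with $2n\delta$ in place of $\delta$. Since $\delta$ is arbitrary, the theorem follows. □
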